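\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Sharp limits on the impact of driver behavior\\ on delay at unsignalized intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drivers on the minor road of an unsignalized intersection wait for a gap in the major stream that exceeds their critical headway. Resampling this headway, or lowering it out of impatience, can relieve congestion considerably, but it also makes drivers cross in shorter gaps. How much of the benefit remains when the mean accepted gap is taken into account? We answer this question for the M/G/1 model of Abhishek, Boon, Mandjes and N\'u\~nez-Queija, with Poisson major traffic of rate $q$. We allow every behavior in which a critical headway depends on private randomness and on the gaps that the driver has rejected. If the mean waiting time is at most that under a constant critical headway $T$, then the mean critical headway at the successful attempt is at most $T+\frac12\log(\pi/e)/q\approx T+0.0724/q$. For the mean sojourn time the constant is the value of a maximum entropy problem, numerically $0.0213$. We also characterize the best constants for each load on the minor road. The bounds hold for all $q$ and $T$, and deterministic impatience approaches the load-dependent constants as $qT\to\infty$, so that none of the constants can be lowered.
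\end{abstract}

\section{Introduction}
At a priority-controlled intersection, the driver at the head of the minor road compares the gaps in the major stream with a threshold, his critical headway, and crosses in the first gap that is long enough. The way in which he chooses this threshold determines the capacity of the minor road and the delay of the cars behind him. He may use a constant (behavior B$_1$), draw a new value for each attempt (B$_2$), or draw one value and keep it (B$_3$). In each case he may also grow impatient and lower the threshold as he waits.

The queueing analysis of such models goes back to Tanner \cite{tanner}; see Heidemann and Wegmann \cite{hw} for a survey. Impatience appears in the work of Weiss and Maradudin \cite{wm}, and has been measured in \cite{polus}. Abhishek, Boon, Mandjes and N\'u\~nez-Queija \cite{source} derived the delay distribution for B$_1$, B$_2$ and B$_3$ with impatience. They also proved that, without impatience and at equal mean critical headway, B$_2$ has the largest capacity and B$_3$ the smallest. Their sequel \cite{ejor} shows by example that the mean delays need not follow this ordering, and \cite{mmor} analyzes a model that combines the three behaviors. An individual driver's trade-off between risk and waiting is modeled in \cite{pollatschek}. We are not aware of earlier work that determines how far the delay can be reduced over all behaviors with a given mean accepted gap.

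Some constraint is needed in such a question, since drivers who accept every gap cause no queue. We use the mean $\mu$ of the critical headway that is in force at the \emph{successful} attempt. This quantity is defined for every behavior, and it can be observed, because the mean length of the accepted gaps is $\mu+1/q$. An elementary identity shows that, for given $\mu$, the constant headway has the largest capacity. It need not have the smallest delay, since impatience makes the time at the head of the queue less variable.

Our first result bounds this advantage. A behavior whose mean waiting time is no worse than that of the constant headway $T$ has
\[
\mu\le T+\frac{1}{2q}\log\frac{\pi}{e}\approx T+\frac{0.0724}{q}.
\]
For the mean sojourn time, or the mean number of cars on the minor road, the constant is about $0.0213$. At a major flow of $900$ veh/h, no behavior is therefore worth more than about $0.09$ seconds of critical headway in terms of total delay. Our second result is a family of deterministic impatience rules, of the type studied in \cite{source}, showing that these constants are best possible. The examples require $qT\to\infty$. The main work lies in proving that the constants of this limit are valid at every finite flow.

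Section \ref{sect:model} describes the model. In Section \ref{sect:analysis} we relate the moments of the service time to an entropy problem. Section \ref{sect:impact} derives the delay bounds and the matching examples. Section \ref{sect:numerics} revisits two examples from \cite{source}, and Section \ref{sect:conclusions} concludes.

\section{Preliminaries}\label{sect:model}
Major and minor cars arrive according to independent Poisson processes with rates $q$ and $\lambda$. A driver who reaches the head of the queue sees gaps $\tau_1,\tau_2,\dots$, the first one measured from that moment. They are independent and exponential with mean $1/q$. His $j$-th attempt starts at time $s_j=\tau_1+\dots+\tau_{j-1}$.

A \emph{behavior} is a sequence of critical headways $T_j\in[0,\infty)$, where $T_j$ is a measurable function of $\tau_1,\dots,\tau_{j-1}$ and of the driver's private randomness. This randomness is i.i.d.\ across drivers and independent of both streams. The definition covers B$_1$, B$_2$ and B$_3$, mixtures of driver types, and impatience based on either the number of attempts or the time spent at the head of the queue. It does not let a driver react to the length of the minor queue.

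The successful attempt, the service time and the \emph{mean accepted headway} are
\[
N=\min\{j:\tau_j\ge T_j\},\quad Y=s_N+T_N,\quad \mu=\E[T_N].
\]
Thus, as in \cite{source}, a crossing takes up the whole critical headway. We put $Y=\infty$ if $N=\infty$, and consider only behaviors with $\E[Y]<\infty$. By memorylessness, $\E[\tau_N]=\mu+1/q$.

The minor road is an M/G/1 queue. Write $m=\E[Y]$ and $V=\frac12\E[Y^2]$. The capacity is $1/m$. For $\lambda m<1$, the waiting time $W$ until the head of the queue is reached and the sojourn time $S$ satisfy
\begin{equation}\label{pk}
\E[W]=\frac{\lambda V}{1-\lambda m},\qquad \E[S]=m+\E[W].
\end{equation}

A subscript $T$ refers to the benchmark $T_j\equiv T>0$. Put
\[
\ell=e^{qT},\qquad p=1-\frac1\ell,\qquad \theta(x)=1-\frac{x}{e^x-1}.
\]
Expanding the transform given in \cite[Section III]{source},
\[
\E[e^{-sY_T}]=\frac{(s+q)e^{-(s+q)T}}{s+qe^{-(s+q)T}},
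\]
yields
\begin{equation}\label{bench}
q\,m_T=\ell-1,\qquad q^2V_T=\ell(\ell-1)\,\theta(qT).
\end{equation}
For $x>0$ we have $0<\theta(x)<1$ and
\begin{equation}\label{theta}
(e^x-1)\theta'(x)\ge\theta(x),\qquad 2\theta'(x)\ge1-\theta(x).
\end{equation}
Indeed, $\theta'(x)=(xe^x-e^x+1)/(e^x-1)^2$, and both inequalities reduce to $(x-2)e^x+x+2\ge0$. The left side of this last inequality has nonnegative Taylor coefficients.

Finally, let $H(Z)=-\int f\log f$ denote the entropy of a random variable $Z\ge0$ with density $f$. For $a,b>0$ define
\[
\cH(a,b)=\sup\{H(Z)-1:\ \E[Z]\le a,\ \tfrac12\E[Z^2]\le b\}.
\]
On the half-line, the exponential law maximizes the entropy for a given mean, and the half-normal law does so for a given second moment. Hence
\begin{equation}\label{maxent}
\cH(a,b)\le\min\Big\{\log a,\ \frac12\log\frac{\pi b}{e}\Big\},
\end{equation}
and $\cH(a,a^2)=\log a$. The function $\cH$ is finite and nondecreasing. It is concave, because entropy is concave under mixing.

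\section{Analysis of the service time}\label{sect:analysis}
Throughout this section the unit of time is chosen so that $q=1$. We first treat the mean of $Y$. For the second moment we reduce the problem to a family of extremal behaviors, and attach to each of these a random variable of entropy $1+\mu$.

\vspace{2mm}\noindent
\textbf{The mean service time.}
Short critical headways are over-represented at the successful attempt. Selection effects of this kind are familiar from the estimation of critical gaps \cite{ashworth}. In our setting they take the following simple form.

\begin{lemma}\label{lem:mean}
For every behavior and every measurable $\psi\ge0$,
\begin{align}
m&=\E[e^{T_N}]-1\ \ge\ e^{\mu}-1,\label{mean}\\
\E\sum_{j\le N}\psi(s_j)&=\psi(0)+\int_0^\infty\psi(s)\,\Prob(Y>s)\dd s.\label{attempts}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given the past, attempt $j$ has mean duration $1-e^{-T_j}$. This is $e^{T_j}-1$ times its success probability. Multiplying by $1_{\{N\ge j\}}$, taking expectations and summing gives the equality in \eqref{mean}. The inequality is Jensen's.

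Likewise, the two variables
\[
\psi(s_{j+1})1_{\{\tau_j<T_j\}}\quad\text{and}\quad
\int_0^{\min(\tau_j,T_j)}\psi(s_j+r)\dd r
\]
both have conditional mean $\int_0^{T_j}e^{-r}\psi(s_j+r)\dd r$. Summing in the same way gives \eqref{attempts}.
\end{IEEEproof}

\vspace{2mm}\noindent
\textbf{Extremal behaviors.}
By a \emph{barrier rule} we mean a behavior $T_j=\gamma(s_j)$ where, for some $c>0$, the function $\gamma$ is continuous, strictly decreasing on $[0,c]$ and zero on $[c,\infty)$, and $s+\gamma(s)$ is strictly increasing. Such a rule has $Y\le c$. The next lemma is a verification argument from optimal stopping. It is analogous to the minimality of Root's barriers in the Skorokhod embedding problem \cite{root,rost}.

\begin{lemma}\label{lem:barrier}
Let $\kappa\ge0$ and $\mu>0$. Among the behaviors with mean accepted headway $\mu$, the quantity $\kappa m+V$ is minimized by a barrier rule.
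\end{lemma}
\begin{IEEEproof}
Fix $c>0$ and put $g(t)=(\kappa+t)/(\kappa+c)$. Consider the equation
\[
v(s)=\int_0^\infty e^{-r}\big[v(s+r)+1-g(s+r)-r\big]^+\dd r
\]
in the class of continuous nonincreasing functions on $[0,\infty)$ that vanish on $[c,\infty)$. The integrand is zero when $s+r\ge c$. So the right side maps this class into itself, and is a contraction in the supremum norm with constant $1-e^{-c}$. Let $v$ be its fixed point.

The function $A=v+1-g$ is continuous and strictly decreasing, with $A(c)=0$. For $s\le c$ let $\gamma(s)$ be the unique root $r\in[0,c-s]$ of $A(s+r)=r$, and put $\gamma(s)=0$ for $s>c$. For $s\le c$, the time $t=s+\gamma(s)$ solves $t-A(t)=s$. It is therefore continuous and strictly increasing in $s$, and $\gamma(s)=A(t)$ is strictly decreasing. Thus $\gamma$ defines a barrier rule.

An attempt that starts at $s$ with critical headway $y$ satisfies
\begin{align*}
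&\E\Big[y1_{\{\tau\ge y\}}-\int_s^{s+\min(\tau,y)}\!g(t)\dd t+v(s+\tau)1_{\{\tau<y\}}\Big]\\
&\qquad=\int_0^y e^{-r}\big(A(s+r)-r\big)\dd r\ \le\ v(s),
\end{align*}
with equality for $y=\gamma(s)$. Sum this over the attempts $j\le\min(N,J)$ and let $J\to\infty$. As $v$ is bounded and $N$ is finite, every behavior satisfies
\begin{equation}\label{verify}
\E[T_N]-\frac{\kappa m+V}{\kappa+c}\le v(0),
\end{equation}
with equality for the barrier rule. It remains to choose $c$ so that the mean accepted headway $\mu(c)$ of this rule equals $\mu$.

Clearly $\mu(c)\le c$. Also $\mu(c)\ge v(0)$, and \eqref{verify} applied to arbitrary constant headways shows that $v(0)\to\infty$ as $c\to\infty$. It thus suffices to prove that $\mu(c)$ is continuous.

For $c\in[c_1,c_2]\subset(0,\infty)$, the maps above are contractions with constant $1-e^{-c_2}$ on the class belonging to $c_2$, and they depend continuously on $c$. Hence $v$ and $A$ depend continuously on $c$, uniformly on $[0,c_2]$. So does $\gamma$, because $r-A(s+r)$ increases in $r$ with slope at least one. For fixed $c$, almost surely no $\tau_j$ equals $\gamma(s_j)$. Using the same gaps for all rules, $T_N$ is therefore almost surely continuous at $c$. Bounded convergence completes the proof.
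\end{IEEEproof}

\vspace{2mm}\noindent
\textbf{The second moment of a barrier rule.}
For a barrier rule, let $\varphi$ be the nondecreasing quantile function of $e^{T_N}$ on $(0,1]$, and let
\[
\bar\varphi(w)=\frac1w\int_0^w\varphi(u)\dd u
\]
be its running average. Then $\bar\varphi$ is nondecreasing, $\bar\varphi\ge1$, and $\bar\varphi(1)=1+m$ by \eqref{mean}.

\begin{lemma}\label{lem:second}
For every barrier rule, $\varphi$ is continuous and bounded, and
\begin{equation}\label{second}
V\ge\int_0^1\varphi\,\theta(\log\varphi)\,(\bar\varphi-1)\dd w .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $F(s)=\Prob(Y>s)$ and $G(s)=\Prob(s_N>s)$. Both are positive on $[0,c)$, since $\gamma$ is bounded away from zero on compact subsets of this interval. By \eqref{attempts}, $s_N$ has an atom $e^{-\gamma(0)}$ at zero and density $Fe^{-\gamma}$ on $(0,c)$. Define, for $0\le s<c$,
\begin{align*}
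n(s)&=\E[e^{T_N}\mid s_N>s]=\frac1{G(s)}\int_s^cF(r)\dd r,\\
D(s)&=\E\big[(Y-s)^+1_{\{s_N\le s\}}\big].
\end{align*}
Since $\gamma$ decreases, $1\le n\le e^{\gamma}$. Moreover,
\[
D(s)=\E[T_N1_{\{s_N\le s\}}]-\int_0^s(F-G)\dd r.
\]
Thus $n$ and $D$ are locally Lipschitz, and almost everywhere
\begin{align}
-n'G&=F\,(1-ne^{-\gamma})\ge0,\label{nprime}\\
G&=D'+F\,(1-\gamma e^{-\gamma}).\label{Dprime}
\end{align}

We first bound $D$ from below. Fix $s<c$ and put $t=s+\gamma(s)$. The events $\{s_N>s\}$ and $\{Y>t\}$ coincide, so
\[
D(s)=\int_s^tF(r)\dd r-\gamma(s)G(s).
\]
The event $\{Y>t\}$ means that some attempt is under way at time $t$. For an attempt started at $r$ this happens precisely when $s<r\le t$ and its gap exceeds $t-r$. By \eqref{attempts},
\[
G(s)=\int_s^tF(r)e^{-(t-r)}\dd r\le\frac{1-e^{-\gamma(s)}}{\gamma(s)}\int_s^tF(r)\dd r.
\]
The last step is Chebyshev's integral inequality for a decreasing and an increasing function. Combining the two displays gives
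\begin{equation}\label{Dbound}
D\ge G\,\frac{\gamma}{e^\gamma-1}=G\,(1-\theta(\gamma)).
\end{equation}

Now $V=\int_0^c\int_s^cF(r)\dd r\dd s=\int_0^c nG\dd s$. Insert \eqref{Dprime} and integrate by parts. The boundary terms are $nD\to0$ at $c$ and
\[
n(0)D(0)=\frac{m\,\gamma(0)e^{-\gamma(0)}}{1-e^{-\gamma(0)}}=m\big(1-\theta(\gamma(0))\big).
\]
Using \eqref{nprime} and \eqref{Dbound} on the term $-n'D$, we obtain
\begin{align*}
V\ge{}&\int_0^cF\big[n(1-\gamma e^{-\gamma})+(1-ne^{-\gamma})(1-\theta(\gamma))\big]\dd s\\
&-m\big(1-\theta(\gamma(0))\big).
\end{align*}
Because $e^{-\gamma}(\gamma+1-\theta(\gamma))=1-\theta(\gamma)$, the square bracket equals $1+\theta(\gamma)(n-1)$. As $\int_0^cF\dd s=m$, this says
\begin{equation}\label{almost}
V\ge\theta(\gamma(0))\,m+\int_0^cF\,\theta(\gamma)\,(n-1)\dd s.
\end{equation}

Finally, substitute $w=G(s)$. Then $\varphi(w)=e^{\gamma(s)}$, $\bar\varphi(w)=n(s)$ and $F\dd s=-\varphi\dd w$. So the integral in \eqref{almost} is the part of \eqref{second} over $(0,G(0))$. The remaining interval has length $e^{-\gamma(0)}$, and on it $\varphi=e^{\gamma(0)}$ and $\bar\varphi-1\le m$. Its contribution to \eqref{second} is therefore at most $\theta(\gamma(0))m$. This description also shows that $\varphi$ is continuous and bounded.
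\end{IEEEproof}

\vspace{2mm}\noindent
\textbf{An entropy inequality.}
We can now compare an arbitrary behavior with the benchmark. Note that the benchmark itself gives equality in the following bound.

\begin{proposition}\label{prop:entropy}
Every behavior with $V<\infty$ and $\mu\ge T$ satisfies $\mu-T\le\cH(a,b)$, where
\begin{equation}\label{ab}
a=1-p+p\,\frac{m}{m_T},\qquad b=1-p+p\,\frac{V}{V_T}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
By \eqref{bench} and \eqref{mean},
\begin{equation}\label{aform}
a=(1+m)/\ell\ge e^{\mu-T}\ge1.
\end{equation}

Consider first a barrier rule. With $U$ uniform on $(0,1)$, let
\[
Z=\int_U^1\frac{\varphi(w)}{w}\dd w.
\]
This is a strictly monotone $C^1$ function of $U$. Consequently
\[
H(Z)=\int_0^1\log\frac{\varphi(w)}{w}\dd w=1+\mu.
\]
By Fubini's theorem,
\[
\E[Z]=1+m,\qquad M:=\tfrac12\E[Z^2]=\int_0^1\varphi\bar\varphi\dd w.
\]
We claim that
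\begin{equation}\label{VM}
V\ge\theta(T)\,(M-\ell).
\end{equation}

The function
\[
y\,\theta(\log y)=y-\int_0^1\frac{y}{1-r+ry}\dd r
\]
is convex in $y$. It therefore lies above its tangent at $\ell$, which is $\theta(T)y+\theta'(T)(y-\ell)$. Since $\bar\varphi\ge1$, Lemma \ref{lem:second} gives
\[
V\ge\theta(T)(M-1-m)+\theta'(T)\int_0^1(\varphi-\ell)(\bar\varphi-1)\dd w.
\]
With $f=\bar\varphi-\ell$ we have $\varphi-\ell=(wf)'$, so that
\[
\int_0^1(\varphi-\ell)(\bar\varphi-\ell)\dd w=\frac{f(1)^2}2+\frac12\int_0^1f^2\dd w\ge0.
\]
Hence
\[
\int_0^1(\varphi-\ell)(\bar\varphi-1)\dd w\ge(\ell-1)(1+m-\ell).
\]
Here $1+m-\ell\ge0$ by \eqref{aform}, and $(\ell-1)\theta'(T)\ge\theta(T)$ by \eqref{theta}. This proves \eqref{VM}.

By \eqref{bench}, inequality \eqref{VM} is the same as $M/\ell^2\le b$. The variable $Z/\ell$ thus has mean $a$, second moment at most $2b$, and entropy $1+\mu-T$. This settles the case of barrier rules.

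For a general behavior, let $(\alpha,\beta)$ be a supergradient of the concave function $\cH$ at $(a,b)$. Both entries are nonnegative. If $\beta=0$, then \eqref{aform} gives
\[
\mu-T\le\log a=\cH(a,a^2)\le\cH(a,b).
\]
If $\beta>0$, apply Lemma \ref{lem:barrier} with $\kappa=\alpha V_T/(\beta m_T)$. It yields a barrier rule with the same $\mu$ whose pair $(a',b')$, defined by \eqref{ab}, satisfies $\alpha a'+\beta b'\le\alpha a+\beta b$. Therefore $\mu-T\le\cH(a',b')\le\cH(a,b)$.
\end{IEEEproof}

\section{Impact of driver behavior on delay}\label{sect:impact}
For the capacity, \eqref{mean} already gives a complete answer: a behavior whose capacity is at least that of the constant headway $T$ has $\mu\le T$.

For the delay, fix $\rho\in(0,1)$ and consider an auxiliary M/G/1 queue with arrival rate $\rho$ and a service time $Z$ that has a density. Call $Z$ \emph{$W$-admissible} if this queue is stable and its mean waiting time is at most that for an exponential service time of mean one. Define \emph{$S$-admissible} in the same way with the mean sojourn time. Put
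\begin{align*}
\Delta_W(\rho)&=\sup\{H(Z)-1: Z\text{ is $W$-admissible}\},\\
\Delta_S(\rho)&=\sup\{H(Z)-1: Z\text{ is $S$-admissible}\}.
\end{align*}
The exponential law shows that both numbers are nonnegative.

To make the conditions explicit, write $\omega=\rho/(1-\rho)$, $\E[Z]=1+x$ and $\frac12\E[Z^2]=1+y$. Stability means $\omega x<1$, and by \eqref{pk} the two conditions read, respectively,
\begin{align}
y+\omega x&\le0,\label{admW}\\
x(1-\omega x)+\omega(y+\omega x)&\le0.\label{admS}
\end{align}
By \eqref{pk}, admissibility is preserved when either moment is lowered.

\begin{theorem}\label{thm:main}
Let $q,T>0$ and $\rho=\lambda m_T\in(0,1)$. For every behavior under which the minor queue is stable,
\begin{align*}
\E[W]\le\E[W_T]\ &\Longrightarrow\ \mu\le T+\Delta_W(\rho)/q,\\
\E[S]\le\E[S_T]\ &\Longrightarrow\ \mu\le T+\Delta_S(\rho)/q.
\end{align*}
\end{theorem}
\begin{IEEEproof}
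Take $q=1$. We may assume that $\mu\ge T$. Put
\[
\eta=\frac m{m_T}-1\ge0,\qquad \varepsilon=\frac V{V_T}-1.
\]
Stability means $\omega\eta<1$. By Proposition \ref{prop:entropy}, it suffices to verify \eqref{admW} or \eqref{admS} for $(x,y)=(p\eta,p\varepsilon)$. Since
\begin{equation}\label{ratio}
\frac{\E[W]}{\E[W_T]}=\frac{1+\varepsilon}{1-\omega\eta},
\end{equation}
the first hypothesis says $\varepsilon+\omega\eta\le0$. This gives \eqref{admW}.

For the sojourn time, put $k=V_T/m_T^2$. By \eqref{bench},
\[
k=\theta(T)/p=1-\theta'(T)<1.
\]
As $\E[W_T]=\omega km_T$, the second hypothesis says
\begin{equation}\label{soj}
\eta(1-\omega\eta)/k+\omega(\varepsilon+\omega\eta)\le0.
\end{equation}
In particular $\omega\eta\le-\varepsilon$. From $V\ge m^2/2\ge m_T^2/2\ge V_T/2$ we conclude that $\omega\eta\le\frac12$. The second inequality in \eqref{theta} now gives $1-k\ge\omega\eta(1-\theta(T))$, which rearranges to
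\[
(1-\omega\eta)/k\ge1-p\,\omega\eta.
\]
Inserting this in \eqref{soj} and multiplying by $p$ yields \eqref{admS}.
\end{IEEEproof}

\vspace{2mm}\noindent
\textbf{Matching examples.}
Neither randomization nor knowledge of the elapsed time is needed to approach these bounds. Behavior B$_1$ with impatience, as defined in \cite{source}, is enough.

\begin{theorem}\label{thm:sharp}
Fix $\rho\in(0,1)$ and $\delta<\Delta_W(\rho)$. Whenever $qT$ is sufficiently large, there is a deterministic, eventually constant sequence $T_1\ge T_2\ge\dots>0$ such that $\mu>T+\delta/q$ and, at $\lambda=\rho/m_T$, the queue is stable with $\E[W]\le\E[W_T]$. The same holds with $S$ in place of $W$.
\end{theorem}
\begin{IEEEproof}
Take $q=1$. For $\delta<0$ the benchmark will do, so let $\delta\ge0$. Choose an admissible $Z$ with $H(Z)>1+\delta$. Then $\E[Z]>1$ by \eqref{maxent}, and either admissibility condition forces $\E[Z^2]<2$.

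Dowson and Wragg \cite{dw} showed that if $\mu_1^2<\mu_2\le2\mu_1^2$, the entropy among densities on $[0,\infty)$ with first two moments $\mu_1,\mu_2$ is maximized by a truncated normal or exponential density. We may thus assume that $Z$ has such a density. Its hazard rate $h$ is then continuous, nondecreasing and of at most linear growth, with $h(0)>0$.

Multiplying $Z$ by a constant slightly below one makes the delay inequality strict. Replacing $h(z)$ by $h(\min(z,K))$ with $K$ large changes the entropy and the first two moments by arbitrarily little. So we may also assume that $h$ is eventually constant and that the delay inequality is strict, while still $H(Z)>1+\delta$.

Now put
\begin{equation}\label{construction}
T_j=T-\log h(j/\ell),\qquad j=1,2,\dots
\end{equation}
For large $T$ this sequence is positive, nonincreasing and eventually constant, and
\[
\Prob(N>i)=\prod_{j\le i}\Big(1-\frac{h(j/\ell)}{\ell}\Big).
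\]
As $T\to\infty$, it follows that $N/\ell$ converges to $Z$ in distribution. All moments converge as well, since $h\ge h(0)$ gives a uniform exponential tail bound. The function $\log h$ is bounded and continuous, so
\[
\mu-T\to-\E[\log h(Z)]=H(Z)-1>\delta.
\]
The equality here is the known expression of entropy through the hazard rate \cite{teitler}. It holds because the density of $Z$ is $h$ times the survival function, and the survival function evaluated at $Z$ is uniform.

Next, $Y\le s_{N+1}$, and Wald's second identity gives $\E[(s_{N+1}-N)^2]=\E[N]=O(\ell)$. Therefore
\[
\limsup\frac m\ell\le\E[Z],\qquad \limsup\frac V{\ell^2}\le\tfrac12\E[Z^2].
\]
By \eqref{bench}, $m_T/\ell\to1$, $V_T/\ell^2\to1$ and $\lambda\ell\to\rho$. In view of \eqref{pk}, stability and the strict delay inequality for $Z$ carry over to \eqref{construction} for all large $T$.
\end{IEEEproof}

\vspace{2mm}\noindent
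\textbf{The most favorable load.}
By Theorems \ref{thm:main} and \ref{thm:sharp}, the best constants that are valid for all loads are the suprema of $\Delta_W$ and $\Delta_S$.

\begin{theorem}\label{thm:const}
For the waiting time,
\[
\sup_{\rho}\Delta_W(\rho)=\lim_{\rho\downarrow0}\Delta_W(\rho)=\frac12\log\frac\pi e.
\]
The function $\Delta_S$ attains its maximum at $\rho=\frac12$, where it equals
\begin{equation}\label{deltaS}
\sup\Big\{H(Z)-1:\ \E[Z]+\sqrt{\tfrac12\E[Z^2]}\le2\Big\}.
\end{equation}
This number is at most $\frac14\log(\pi/e)<0.0362$.
\end{theorem}
\begin{IEEEproof}
By \eqref{maxent}, only variables with $x\ge0$ matter. For these, each of \eqref{admW} and \eqref{admS} implies $y\le0$. Thus $\Delta_W(\rho)\le\frac12\log(\pi/e)$ by \eqref{maxent}. A half-normal variable with $y<0$ is $W$-admissible for all small $\rho$, and letting $y\uparrow0$ gives the limit.

Dividing \eqref{admS} by $\omega$ turns it into
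\[
(\omega+1/\omega)x-x^2+y\le0.
\]
For $x\ge0$ this is weakest at $\omega=1$. Stability at $\omega=1$ is automatic, as $y\le0$ implies $1+x\le\sqrt2$. At $\omega=1$ the condition reads $1+y\le(1-x)^2$ with $x<1$, which is the constraint in \eqref{deltaS}. Finally, the average of the two bounds in \eqref{maxent} is $\frac14\log(\pi/e)+\frac12\log(a\sqrt b)$, and $a+\sqrt b\le2$ implies $a\sqrt b\le1$.
\end{IEEEproof}

By \cite{dw}, evaluating \eqref{deltaS} is a one-parameter problem over rescalings of the densities proportional to $e^{-\zeta z-z^2/2}$ on $[0,\infty)$. A numerical evaluation gives $0.0213$, with $\zeta$ close to one. No proof in this paper uses that value.

The bound can also be read as a limit on the relative saving in waiting time.

\begin{corollary}\label{cor:ratio}
Every behavior with $\mu\ge T$ and a stable queue satisfies
\[
\frac{\E[W]}{\E[W_T]}\ge1-\frac{1-e/\pi}{1-e^{-qT}}.
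\]
As $qT\to\infty$, the infimum of the left side over all such behaviors and all $\lambda$ tends to $e/\pi\approx0.865$.
\end{corollary}
\begin{IEEEproof}
We may assume $V<\infty$. Proposition \ref{prop:entropy} and \eqref{maxent} give $b\ge e/\pi$, that is, $V/V_T\ge1-(1-e/\pi)/p$. Now use \eqref{ratio} with $\eta\ge0$.

Conversely, the half-normal law of entropy one has $\frac12\E[Z^2]=e/\pi$. Scale it up slightly, make its hazard rate eventually constant, and apply \eqref{construction}. For large $qT$ this gives $\mu\ge T$, with $V/V_T$ exceeding $e/\pi$ by as little as we wish. Let $\lambda\downarrow0$ in \eqref{ratio}.
\end{IEEEproof}

\section{Numerical results and practical examples}\label{sect:numerics}
In both examples the major flow is $900$ veh/h, so that $1/q=4$ seconds.

\subsection{Example 1: resampling}
Take behavior B$_2$ with a distribution from \cite[Example 3]{source}: the critical headway is $4$ seconds with probability $0.9$ and $34$ seconds otherwise. Its mean is $7$ seconds. The capacity is $446$ veh/h, against $189$ veh/h for a constant headway of $7$ seconds.

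Almost no driver crosses while the large value is in force, however, and $\mu=4.002$ seconds. A constant headway of $4.002$ seconds gives the same mean accepted gap and a capacity of $523$ veh/h. At equal mean accepted gap, the ordering of B$_1$ and B$_2$ is thus reversed, as \eqref{mean} predicts.

\subsection{Example 2: impatience}
Take the deterministic rule of \cite[Example 2]{source}, with $T_1=7$ and $T_{j+1}=0.9(T_j-4)+4$ seconds. It has $\mu=6.15$ seconds, $qm=3.716$ and $q^2V=8.87$. For each criterion, Table \ref{tab} gives the constant headway $T$ with the same performance. The last column is the load-independent bound on $\mu-T$ from Section \ref{sect:impact}.

\begin{table}[!ht]
\caption{Equivalent constant headways in Example 2 (seconds).}
\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Criterion & $T$ & $\mu-T$ & Bound\\
\hline
Capacity & 6.20 & $-0.05$ & 0\\
Waiting time, $\lambda\downarrow0$ & 6.00 & 0.15 & 0.29\\
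Sojourn time, $\lambda=120$ veh/h & 6.11 & 0.04 & 0.09\\
\hline
\end{tabular}
\end{table}

Although Theorem \ref{thm:sharp} concerns large $qT$, this simple rule already achieves about half of each delay bound at $qT\approx1.5$.

\section{Concluding remarks}\label{sect:conclusions}
We have determined the best universal constants for the gain that driver behavior can bring in the model of \cite{source}, measured in mean accepted headway. The gain is zero for the capacity. It is at most $\frac12\log(\pi/e)$ mean major-road gaps for the waiting time, and at most about $0.0213$ such gaps for the sojourn time. Up to these margins, any improvement obtained by resampling or impatience is also obtained by a constant headway with equally short accepted gaps.

The constants are sharp over all flows. For a fixed value of $qT$ we have no closed form for the largest gain, and we do not know whether the denominator $1-e^{-qT}$ in Corollary \ref{cor:ratio} can be removed. Our proofs also do not cover platooned major traffic \cite{ejor}, the reuse of part of a critical headway by the next driver \cite{mmor}, or drivers who respond to the queue behind them.

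\begin{thebibliography}{13}
\bibitem{source} Abhishek, M.~Boon, M.~Mandjes, and R.~N\'u\~nez-Queija. Congestion analysis of unsignalized intersections. arXiv:1802.06858, 2018.
\bibitem{ejor} Abhishek, M.~Boon, M.~Mandjes, and R.~N\'u\~nez-Queija. Congestion analysis of unsignalized intersections: The impact of impatience and Markov platooning. \emph{European J. Oper. Res.}, 273:1026--1035, 2019.
\bibitem{mmor} Abhishek, M.~Boon, and M.~Mandjes. Generalized gap acceptance models for unsignalized intersections. \emph{Math. Methods Oper. Res.}, 89:385--409, 2019.
\bibitem{ashworth} R.~Ashworth. A note on the selection of gap acceptance criteria for traffic simulation studies. \emph{Transportation Res.}, 2:171--175, 1968.
\bibitem{dw} D.~C. Dowson and A.~Wragg. Maximum-entropy distributions having prescribed first and second moments. \emph{IEEE Trans. Inform. Theory}, 19:689--693, 1973.
\bibitem{hw} D.~Heidemann and H.~Wegmann. Queueing at unsignalized intersections. \emph{Transportation Res. B}, 31:239--263, 1997.
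\bibitem{pollatschek} M.~A. Pollatschek, A.~Polus, and M.~Livneh. A decision model for gap acceptance and capacity at intersections. \emph{Transportation Res. B}, 36:649--663, 2002.
\bibitem{polus} A.~Polus, S.~S. Lazar, and M.~Livneh. Critical gap as a function of waiting time in determining roundabout capacity. \emph{J. Transportation Eng.}, 129:504--509, 2003.
\bibitem{root} D.~H. Root. The existence of certain stopping times on Brownian motion. \emph{Ann. Math. Statist.}, 40:715--718, 1969.
\bibitem{rost} H.~Rost. Skorokhod stopping times of minimal variance. In \emph{S\'eminaire de Probabilit\'es X}, pages 194--208. Springer, 1976.
\bibitem{tanner} J.~C. Tanner. A theoretical analysis of delays at an uncontrolled intersection. \emph{Biometrika}, 49:163--170, 1962.
\bibitem{teitler} S.~Teitler, A.~K. Rajagopal, and K.~L. Ngai. Maximum entropy and reliability distributions. \emph{IEEE Trans. Reliability}, 35:391--395, 1986.
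\bibitem{wm} G.~H. Weiss and A.~A. Maradudin. Some problems in traffic delay. \emph{Oper. Res.}, 10:74--104, 1962.
\end{thebibliography}
\end{document}
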